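# When Changes of Noise Add Up to a Change of Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Two regimes of a linear causal system differ by a *scale change* if one set of structural equations generates both, with different noise variances. A scale change is usually read as evidence that the mechanism stayed the same. We ask what several of them can add up to. On $d\ge3$ variables, they connect any two covariance matrices that do not split into independent blocks. At most $\lceil d/2\rceil+13$ steps are needed, and almost every pair needs at least $\lceil d/2\rceil+1$. If every step must be faithful, we give the complete list of invariants: the Markov equivalence class, its block regressions, and the signs of certain edges. We also determine how many regimes must be examined together to certify a common mechanism. The number is exactly $\max(3,\lfloor d/2\rfloor)$, and it drops to three if one regime has no vanishing partial correlation. For $d\ge6$, the worst case is attained by regimes that are all faithful to one identifiable graph of in-degree two.

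## 1 Introduction

Place $d$ sensors along a road, and let disturbances pass from each sensor to the next with coefficient $\beta$, where $0<|\beta|<1$, and unit noise variance. Raise the noise variance of the first sensor to $1/(1-\beta^2)$. The covariance becomes $\beta^{|i-j|}/(1-\beta^2)$, which is also the covariance of the reversed road with a noisy last sensor. Now lower that sensor's noise variance to one. At each of the two switches a single noise level accounts for the data, yet every causal edge has turned around.

The distinction between a change of noise and a change of mechanism is central to SEAM (Anonymous, 2026), which decides between them for two regimes that may have different causal orders. That paper shows that a single scale change can imitate some reversals. It also shows that an *isolated anchor*, a variable uncorrelated with the others in just one regime, prevents the imitation. Series with more regimes are outside its scope.

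We ask whether "same mechanism, different noise" can be checked a few regimes at a time. The road shows that the relation is not transitive, but its two graphs are Markov equivalent, so the failure might be a mild one. How far can a system move if every switch is a scale change? And if all pairs, or all triples, of regimes share a mechanism, must the whole family share one?

Earlier work on changing noise levels assumes a common mechanism and asks how well it is identified (Rigobon, 2003; Rothenhäusler et al., 2015; Gamella et al., 2022; Montagna & Locatello, 2026). Li (2026) gives a feasibility criterion for single-target changes of a fixed baseline. To our knowledge, neither of our questions has been posed (Appendix B). Both answers turn out to be governed by the number $d/2$.

**Contributions.**

- **Reach and length** (Theorem 2). We characterize the pairs of regimes joined by scale changes. We determine the worst-case number of steps up to an additive constant, and exactly near a generic regime.
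- **The effect of faithfulness** (Theorem 4). We list everything that a sequence of faithful scale changes preserves.
- **An exact Helly number** (Theorem 5). A family has one mechanism if every $\max(3,\lfloor d/2\rfloor)$ of its regimes do, and no smaller number works.
- **Explicit families** (Section 5). We construct regimes that share a mechanism whenever any one of them is left out, but not all together.

## 2 Problem Setup

**Model.** As in SEAM, a regime is a linear structural equation model
$$x_t=B^\top x_t+A^\top u_t+\varepsilon_t ,$$
where $x_t\in\mathbb R^d$ and $u_t$ collects the lags. The nonzero entries of $B$ form a directed acyclic graph (DAG), and $\varepsilon_t$ has a positive diagonal covariance $\Omega$. A Gaussian likelihood depends on the regime only through
$$C=A(I-B)^{-1},\qquad \Sigma=(I-B)^{-\top}\Omega\,(I-B)^{-1}. \tag{1}$$

**One mechanism.** A family of regimes *has one mechanism* if a single pair $(B,A)$, with $B$ acyclic, reproduces every $(C_r,\Sigma_r)$ with regime-specific variances $\Omega_r$. For two regimes this is SEAM's hypothesis $\mathscr H_0$, and we call the pair a *scale change*. SEAM's gap $\kappa$, the expected Gaussian log-likelihood per row lost by imposing $\mathscr H_0$, is then zero.

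One mechanism forces a common $C$. Conversely, if $C$ is common and some $B$ serves every $\Sigma_r$, we can take $A=C(I-B)$. We therefore fix $C$ and identify a regime with its positive-definite matrix $\Sigma$.

**Chains.** A *chain of $k$ steps* is a sequence $\Sigma_0,\dots,\Sigma_k$ in which each consecutive pair is a scale change. Different steps may use different DAGs, as they would if an analyst examined each switch separately.

**Blocks and faithfulness.** The *blocks* of $\Sigma$ are the connected components of the graph of its nonzero entries. We call $\Sigma$ *irreducible* if it has one block. It is *faithful* to a DAG if the conditional independences of $N(0,\Sigma)$ are exactly the d-separations of that DAG. It is *fully dependent* if none of its partial correlations, of any order, vanishes. Almost every $\Sigma$ is fully dependent. A step is *faithful* if the common $B$ can be chosen so that both regimes are faithful to its DAG.

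## 3 Moves and Ratio Graphs

**Orders.** An order $\sigma$ is a listing of the variables. A matrix $M$ is *$\sigma$-triangular* if $M_{ji}=0$ whenever $j$ precedes $i$. Every regime factors uniquely as $\Sigma=L\Omega L^\top$, with $\Omega=\operatorname{diag}(\omega)$ positive and $L$ $\sigma$-triangular with unit diagonal. If $x_{<i}$ denotes the variables preceding $i$, then
$$L_{ji}=\operatorname{Cov}(x_j,x_i\mid x_{<i})/\omega_i. \tag{2}$$
A family *fits* $\sigma$ if its members have the same factor $L$. By (1), it has one mechanism exactly when it fits some order.

**Moves.** The scale changes of $\Sigma$ are thus its images under the *moves*
$$\Phi_{\sigma,\lambda}(\Sigma)=L\,\Omega\operatorname{diag}(\lambda)\,L^\top,\qquad \lambda\in(0,\infty)^d .$$
A move is smooth and rational in $(\Sigma,\lambda)$, and the moves in one order form a group. Moves commute with $\Sigma\mapsto D\Sigma D$ for every invertible diagonal $D$. Since $\Sigma^{-1}=L^{-\top}\Omega^{-1}L^{-1}$, a move of $\Sigma^{-1}$ is a move of $\Sigma$ in the reverse order.

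Moves are linear in the precision matrix. Let $Q_S$ be $(\Sigma_{SS})^{-1}$ padded with zeros to size $d\times d$, and let $w_j^\top$ be row $j$ of $L^{-1}$. For every initial segment $S$ of $\sigma$,
$$Q_S=\sum_{j\in S}\frac{w_jw_j^\top}{\omega_j},\qquad \Phi_{\sigma,\lambda}(\Sigma)^{-1}=\sum_{j=1}^d\frac{w_jw_j^\top}{\lambda_j\omega_j}. \tag{3}$$
The moves in order $\sigma$ therefore sweep out the positive-definite part of the space
$$V_\sigma(\Sigma)=\operatorname{span}\{Q_S: S\text{ an initial segment of }\sigma\}.$$

**The ratio graph.** The *ratio graph* of a pair $(\Sigma,\Sigma')$ has an edge $i\to j$ whenever $i\ne j$ and $(\Sigma'\Sigma^{-1})_{ji}\neq0$.

**Proposition 1 (Ratio criterion).** *A pair fits $\sigma$ if and only if $\Sigma'\Sigma^{-1}$ is $\sigma$-triangular. Hence a sequence of regimes is a chain exactly when each consecutive ratio graph is acyclic, and it has one mechanism exactly when the union of these graphs is acyclic.*

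This elementary criterion avoids a search over orders. It also shows what an analysis of separate switches discards: the order constraints left by the earlier switches.

## 4 Theory

Theorem 2 describes what chains can do, and Theorem 4 what faithful chains can do. Theorem 5 treats comparisons of more than two regimes. The proofs are in Appendix A.

**Theorem 2 (Chains of scale changes).** *Let $d\ge2$.*

- *(i)* Reach. *Two regimes are joined by a chain if and only if they have the same blocks and, in each block of size two, the same sign of covariance.*
- *(ii)* Upper bound. *Two such regimes are joined in at most $\lceil d/2\rceil+13$ steps. If both are fully dependent, every step can also be taken faithful.*
- *(iii)* Lower bound. *From any regime, the regimes reachable in fewer than $\lceil d/2\rceil+1$ steps form a null set. This number is locally exact: every regime outside a proper algebraic set has a neighborhood in which any two regimes are joined in $\lceil d/2\rceil+1$ steps.*
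- *(iv)* Staying in a region. *For $d\ge3$, any two irreducible regimes in a connected open set $W$ are joined by a chain that stays in $W$.*

An isolated anchor is a block of size one that only one of the regimes has. Part (i) shows that it excludes every chain, and that apart from one sign per two-variable block, a change of blocks is the only such obstruction. In particular, for $d\ge3$, scale changes lead from any model faithful to a connected DAG to any other. The skeleton, the v-structures and all the coefficients may differ.

Part (iii) is a count of parameters. Part (ii) says that this count is attained up to twelve steps, however distant or degenerate the two regimes are. The reason is that a bounded number of moves can bring both regimes arbitrarily close to one common matrix, where a well-chosen set of orders finishes the chain. Part (iv), applied to a thin neighborhood of a line segment, shows that longer chains need no extreme intermediate regimes.

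**Corollary 3 (Testing each switch).** *Let the runs of a series with Gaussian innovations follow a chain. Any test of $\mathscr H_0$ that has level $\alpha$ given the initial lags rejects on two adjacent runs with probability at most $\alpha$, whatever their lengths. Moreover, for $d\ge3$ and $\delta>0$, any two regimes, anchored or not, are joined by a sequence of $\lceil d/2\rceil+13$ switches with $\kappa\le\delta$ at the first and last and $\kappa=0$ at the others.*

Requiring faithful steps fixes the Markov equivalence class. To say what else it fixes, consider the essential graph of the class. Its *components* $\tau$ are the connected components of its undirected part. All variables in $\tau$ have the same parents $\mathrm{pa}(\tau)$ outside $\tau$, and a regime in the class has the block form
$$x_\tau=R_\tau\,x_{\mathrm{pa}(\tau)}+\eta_\tau, \tag{4}$$
with independent vectors $\eta_\tau$ (Guo & Perković, 2022, Proposition 7). Call an undirected edge *lone* if it lies in no undirected triangle.

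**Theorem 4 (Faithful chains).** *Two regimes, each faithful to a DAG, are joined by a chain of faithful steps if and only if they have*

- *(a) the same Markov equivalence class;*
- *(b) the same block regressions $R_\tau$;*
- *(c) the same sign of $\operatorname{Cov}(\eta_i,\eta_j)$ on every lone edge $i-j$.*

Every total effect identified by the equivalence class is a function of the $R_\tau$ (Guo & Perković, 2022, Proposition 9), so faithful chains preserve those effects. Within a component they preserve only the graph and the signs in (c).

**Theorem 5 (How many regimes must be compared).** *Let $d\ge3$ and $h(d)=\max(3,\lfloor d/2\rfloor)$.*

- *(i) A family of regimes has one mechanism if every subfamily of at most $h(d)$ regimes does.*
- *(ii) There are $h(d)$ regimes without one mechanism such that every proper subfamily has one. For $d\ge6$, they can all be taken faithful to a single DAG of in-degree two that is alone in its Markov equivalence class.*
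- *(iii) If some regime is fully dependent, it suffices in (i) to check the subfamilies of at most three regimes that contain it.*

Proposition 1 alone gives the bound $d+1$: a cycle has at most $d$ edges, and each comes from comparing one regime with a fixed reference. The factor $1/2$ comes from commutativity. Once all triples have one mechanism, the ratios commute, and this forces a shortest cycle to have extra vertices beside it.

## 5 Examples

The two families below prove Theorem 5(ii). Adding an independent variable of unit variance to every regime adds no edge to a ratio graph. The first family therefore covers $d=3,4,5$, and the second covers $d=2n$ and $d=2n+1$ for all $n\ge3$. Both use a consequence of (2): if a family fits an order that starts with $i$, then each slope $\Sigma_{ij}/\Sigma_{ii}$ is the same in all its regimes.

### 5.1 Three regimes that agree in pairs

The equations $x_1=\varepsilon_1$, $x_2=\frac47x_1+\varepsilon_2$ and $x_3=\frac12x_1+\frac14x_2+\varepsilon_3$, with variances $(126,\frac{496}7,\frac{279}2)$ and $(112,\frac{1116}7,\frac{279}4)$, generate
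$$\Sigma_1=\begin{pmatrix}126&72&81\\72&112&64\\81&64&196\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}112&64&72\\64&196&81\\72&81&126\end{pmatrix}.$$
Here $(\Sigma_2)_{ij}=(\Sigma_1)_{i+1,j+1}$, with indices modulo three. Shift once more to obtain $\Sigma_3$. By symmetry, each of the three pairs is a scale change. These matrices and their inverses have no zero entries, so all three steps are faithful.

For each $i$, however, the slope $\Sigma_{i,i+1}/\Sigma_{ii}$ equals $4/7$ in two regimes and $81/196$ in the third. No variable can come first, so the triple does not have one mechanism.

### 5.2 A ring of colliders

Take $2n$ variables $a_i,b_i$ with $i\in\mathbb Z_n$ and $n\ge3$. Put
$$b_i=\alpha_ia_{i-1}+q_i,\qquad \alpha_i\ne0,$$
where the pairs $(a_i,q_i)$ are independent, nondegenerate Gaussian pairs with nonzero covariance. Regime $r\in\mathbb Z_n$ adds one to $\operatorname{Var}(a_r)$ and keeps the $\alpha_i$ and all other second moments of the pairs.

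**One graph.** Regressing $q_i$ on $a_i$ shows that every regime follows the DAG $a_{i-1}\to b_i\leftarrow a_i$. Each edge lies in a v-structure, so this DAG is alone in its class. The $\alpha_i$ and the pair covariance matrices are smooth coordinates for its parameters. The unfaithful parameters form a null set (Spirtes et al., 2000, Theorem 3.2), and so do its translates. For almost every choice, all $n$ regimes are therefore faithful to this DAG. In regime $r$, the coefficient of $a_r\to b_r$ has changed.

**Every proper subfamily has one mechanism.** Let $F\subsetneq\mathbb Z_n$. For $i\notin F$, keep the equations of $a_i$ and $b_i$ from the DAG above. For $i\in F$, use
$$b_i=\alpha_ia_{i-1}+q_i,\qquad a_i=\gamma_i(b_i-\alpha_ia_{i-1})+e_i,\qquad \gamma_i=\frac{\operatorname{Cov}(a_i,q_i)}{\operatorname{Var}(q_i)} .$$
In each regime of $F$, these equations have independent innovations and the same coefficients. Regime $r$ only raises $\operatorname{Var}(e_r)$. A directed cycle would have to pass through every $a_i$, but $a_i$ has no parents when $i\notin F$. So the equations are acyclic.

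**The whole family does not.** The nonzero covariance of $a_i$ and $b_i$ is the same in all regimes. The variance of $a_i$ changes in regime $i$, and that of $b_i$ in regime $i-1$. Neither variable can come first.

## 6 Limitations and Conclusion

**Limitations.** The upper and lower bounds in Theorem 2 differ by twelve, and we do not know the exact worst-case length. The short chains may pass through ill-conditioned regimes, and we do not bound the lengths in Theorem 2(iv) or Theorem 4. Our results describe what can happen at the population level. They do not say how often it happens, or what a penalized score reports on a finite sample. Methods that use non-Gaussianity can separate models with equal second moments (Shimizu et al., 2006).

**Conclusion.** A record in which every switch is a scale change carries almost no information about the total change of mechanism. Faithfulness protects the identifiable effects and little else. Comparing regimes in groups is conclusive in general only when the groups have $\max(3,\lfloor d/2\rfloor)$ members. An extension of SEAM to many regimes should therefore fit one causal order to all the regimes it declares unchanged, and Proposition 1 says exactly which constraints to carry from one switch to the next.

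## References

B. Alspach. The wonderful Walecki construction. *Bulletin of the Institute of Combinatorics and its Applications*, 52:7–20, 2008.

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2):505–541, 1997.

Anonymous. SEAM: Recovering causal reversals across recurring regimes. Submission to ICLR 2027, 2026.

H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Advances in Mathematics*, 92:47–105, 1992.

W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117:98–105, 1939.

J. L. Gamella, A. Taeb, C. Heinze-Deml, and P. Bühlmann. Characterization and greedy learning of Gaussian structural causal models under unknown interventions, 2022. arXiv:2211.14897.

R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

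F. R. Guo and E. Perković. Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research*, 23, 2022. arXiv:2008.03481.

E. Jahn and D. Janzing. Evaluating bivariate causal statements based on mutual compatibility, 2026. arXiv:2606.00278.

P. Li. Common-DAG support from targeted covariance changes under confounding, 2026. arXiv:2611.15052.

C. Meek. Causal inference and causal explanation with background knowledge. In *Uncertainty in Artificial Intelligence (UAI)*, 1995.

F. Montagna and F. Locatello. Causal learning with the invariance principle, 2026. arXiv:2605.13589.

A. Polyanskii. Helly-type theorem for eigenvectors, 2016. arXiv:1611.03251.

R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 85(4):777–792, 2003.

J. Rising, A. Kulesza, and B. Taskar. An efficient algorithm for the symmetric principal minor assignment problem. *Linear Algebra and its Applications*, 473:126–144, 2015.

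D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. In *Advances in Neural Information Processing Systems 28*, 2015.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13(3):566–579, 1984.

W. T. Tutte. Connectivity in matroids. *Canadian Journal of Mathematics*, 18:1301–1324, 1966.

## A Proofs

Throughout, $\mathrm{Sym}$ is the space of symmetric $d\times d$ matrices, $\mathbf 1_S$ is the indicator vector of a set $S$, and $\mathbf 1$ is the all-ones vector. We use the standard fact that a connected open set stays connected when finitely many linear subspaces of codimension at least two are removed.

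### A.1 Proof of Proposition 1 (ratio criterion)

Write $\Sigma=L\Omega L^\top$ in order $\sigma$, and put $M=\Sigma'\Sigma^{-1}$. If $\Sigma'=\Phi_{\sigma,\lambda}(\Sigma)$, then
$$M=L\operatorname{diag}(\lambda)L^{-1}, \tag{5}$$
which is $\sigma$-triangular. Conversely, if $M$ is $\sigma$-triangular, then $L^{-1}\Sigma'L^{-\top}=L^{-1}ML\Omega$ is both symmetric and triangular. It is therefore diagonal, and $\Sigma'$ has the factor $L$. Finally, a sequence fits a fixed order exactly when all its consecutive pairs do. □

### A.2 Local chains (Theorem 2(iii)–(iv))

**Lemma 6 (Spanning gives local chains).** *Let $\mathcal S\subseteq\mathrm{Sym}$ be a linear space and $\mathcal M=\{\Sigma\succ0:\Sigma^{-1}\in\mathcal S\}$. Suppose that the moves in orders $\sigma_1,\dots,\sigma_k$ preserve $\mathcal M$, and that $\sum_iV_{\sigma_i}(\Sigma^*)=\mathcal S$ at some $\Sigma^*\in\mathcal M$. Then every neighborhood $W$ of $\Sigma^*$ in $\mathcal M$ contains a neighborhood $U$ such that any two points of $U$ are joined by a chain in $W$ that uses these orders in turn.*

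*Proof.* Let $\Psi(\Sigma,\lambda)$ be the result of applying $\Phi_{\sigma_1,\lambda_1},\dots,\Phi_{\sigma_k,\lambda_k}$ to $\Sigma$. Each move is the identity at $\lambda_i=\mathbf 1$. By (3) and the chain rule, the derivative of the precision matrix of $\Psi$ with respect to $\lambda$, at $(\Sigma^*,\mathbf 1)$, has image $\sum_iV_{\sigma_i}(\Sigma^*)=\mathcal S$.

Thus $(\Sigma,\lambda)\mapsto(\Sigma,\Psi(\Sigma,\lambda))$ is a submersion into $\mathcal M\times\mathcal M$ at that point. Restrict it to a neighborhood on which the whole chain lies in $W$. The image still contains a set $U\times U$. □

**Lemma 7 (All subsets span).** *If $\Sigma$ is irreducible, the matrices $Q_S$ span $\mathrm{Sym}$.*

*Proof.* Let $E\in\mathrm{Sym}$ satisfy $\operatorname{tr}(EQ_S)=0$ for all $S$. Singletons give $E_{ii}=0$. If $E\ne0$, choose $E_{ij}\ne0$ with $i$ and $j$ as close as possible in the graph of $\Sigma$, and let $S$ be a shortest path between them. All other pairs in $S$ are closer, so $\operatorname{tr}(EQ_S)=2E_{ij}(Q_S)_{ij}$.

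The matrix $\Sigma_{SS}$ is tridiagonal. Up to sign, the corner entry $(Q_S)_{ij}$ of its inverse is the product of the covariances along the path divided by $\det\Sigma_{SS}$. This is nonzero, a contradiction. □

**Lemma 8 (Few orders span).** *Let $d\ge2$ and $k=\lceil d/2\rceil+1$. There are orders $\sigma_1,\dots,\sigma_k$, with $\sigma_k$ the reverse of $\sigma_1$, and a number $\epsilon>0$ such that $\sum_iV_{\sigma_i}(\Sigma^*_y)=\mathrm{Sym}$ at*
$$\Sigma^*_y=\epsilon\,yy^\top+\operatorname{diag}(y_1^2,\dots,y_d^2) \tag{6}$$
*for every vector $y$ without zero entries. Each $\Sigma_y^*$ is fully dependent.*

*Proof.* Number the variables modulo $d$. For $1\le c\le\lceil d/2\rceil$, let $\sigma_c$ be the zigzag
$$c,\ c+1,\ c-1,\ c+2,\ c-2,\ \dots,$$
and let $\sigma_k$ reverse $\sigma_1$. We first show that the matrices $\mathbf 1_S\mathbf 1_S^\top$, over the initial segments of these orders, span $\mathrm{Sym}$. Let $E\in\mathrm{Sym}$, and suppose that $q(S)=\mathbf 1_S^\top E\mathbf 1_S$ vanishes on all those segments.

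*Step 1: complements.* The full set is an initial segment, so $\mathbf 1^\top E\mathbf 1=0$ and
$$q(S^c)=q(S)-2\,\mathbf 1_S^\top E\mathbf 1 .$$
If $S$ is an initial segment of $\sigma_1$, then $S^c$ is empty or an initial segment of $\sigma_k$. Hence $\mathbf 1_S^\top E\mathbf 1=0$ for all these $S$, which gives $E\mathbf 1=0$. It follows that $q(S^c)=q(S)$ for every $S$.

*Step 2: arcs.* Write $(a,b]=\{a+1,\dots,b\}$ modulo $d$. The initial segment of $\sigma_c$ of size $m$ is $(c-\lceil m/2\rceil,\,c+\lfloor m/2\rfloor]$. So every proper arc with $a+b\in\{2c-1,2c\}$ is an initial segment of $\sigma_c$, and these sums cover $1,\dots,d$. The complement of $(a,b]$ can be written as $(b,a+d]$ or as $(b-d,a]$, which changes the sum by $\pm d$. By Step 1, $q$ vanishes on every arc. In particular $E_{ii}=0$, and for $1\le i<j\le d$,
$$2E_{ij}=q([i,j])-q([i+1,j])-q([i,j-1])+q([i+1,j-1])=0 .$$

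*Step 3: perturbation.* At $I+\epsilon\mathbf 1\mathbf 1^\top$,
$$Q_S=\operatorname{diag}(\mathbf 1_S)-\frac{\epsilon}{1+\epsilon|S|}\mathbf 1_S\mathbf 1_S^\top .$$
Multiplying the off-diagonal entries by $-1/\epsilon$ is an invertible linear map of $\mathrm{Sym}$. It sends $Q_S$ to a matrix that tends to $\mathbf 1_S\mathbf 1_S^\top$ as $\epsilon\to0$. The $Q_S$ therefore span for small $\epsilon$. Every off-diagonal conditional covariance given $x_S$ equals $\epsilon/(1+\epsilon|S|)$, so the matrix is fully dependent. Both properties are preserved under congruence by $\operatorname{diag}(y)$. □

**Proof of Theorem 2(iii).** A common factor in any $\lambda$ only multiplies the final matrix by that factor. The regimes reachable in $k$ steps therefore form finitely many smooth images of a space of dimension $k(d-1)+1$. This is less than $d(d+1)/2$ when $k<d/2+1$, which proves the first claim.

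For the orders of Lemma 8, spanning fails where all maximal minors of a matrix vanish. The entries of that matrix are rational in $\Sigma$, and by Lemma 8 the minors do not all vanish identically. Lemma 6 gives the second claim. □

**Proof of Theorem 2(iv).** A positive-definite matrix is reducible exactly when it lies in one of finitely many linear subspaces, each of codimension at least $d-1\ge2$. So the irreducible part $W^\circ$ of $W$ is open and connected. By Lemma 7, and Lemma 6 applied with all $d!$ orders, the equivalence relation "joined by a chain in $W^\circ$" has open classes. It therefore has only one class. □

### A.3 Short chains (Theorem 2(i)–(ii))

Write $\Sigma\leadsto_k\Sigma'$ if the positive-definite matrix $\Sigma'$ is a limit of regimes reachable from $\Sigma$ in $k$ steps. Moves are continuous, so $\Sigma\leadsto_k\Sigma'\leadsto_l\Sigma''$ implies $\Sigma\leadsto_{k+l}\Sigma''$.

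We use two kinds of regime, each with arbitrary positive innovation variances.

- A *collider* with hub $h$ and coefficients $b$ has $x_j=\varepsilon_j$ for $j\ne h$ and $x_h=\sum_{j\ne h}b_jx_j+\varepsilon_h$.
- A *fork* with hub $g$ and coefficients $c$ has $x_g=\varepsilon_g$ and $x_j=c_jx_g+\varepsilon_j$ for $j\neq g$.

The next three lemmas lead from any irreducible regime to a collider, and from there to a fork of our choice.

**Lemma 9 (Filling a regression).** *Let $\Sigma$ be irreducible and $h$ any variable. After one suitable move, the regression of $x_h$ on all other variables has no zero coefficient.*

*Proof.* We claim that some order ending in $h$ has $L_{hj}\neq0$ for every $j$. We use induction on $d$; the case $d=1$ is trivial. Put $K=\Sigma^{-1}$. Irreducibility gives $1/K_{hh}=\operatorname{Var}(x_h\mid x_{-h})<\Sigma_{hh}$, so
$$\sum_{i\ne h}\Sigma_{hi}K_{ih}=1-\Sigma_{hh}K_{hh}<0 .$$
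Choose $i\ne h$ with $\Sigma_{hi}K_{hi}\ne0$. On the remaining variables, let $\Sigma^{\rm m}$ be the marginal covariance. Let $\Sigma^{\rm c}=\Sigma^{\rm m}-zz^\top$ be the covariance given $x_i$, where $z_j=\Sigma_{ji}/\sqrt{\Sigma_{ii}}$.

At least one of these two matrices is irreducible. Suppose instead that each is block diagonal for some partition into two nonempty parts. If $z$ vanished on a part of either partition, that part would split off in $\Sigma$. So both partitions split the support of $z$.

Some pair $u,v$ in that support is then separated by both partitions. Indeed, take a pair separated by the first. If the second does not separate it, take a point of the support on the other side of the second; the first partition separates this point from one of the pair. For such $u,v$ we get $z_uz_v=\Sigma^{\rm m}_{uv}-\Sigma^{\rm c}_{uv}=0$, a contradiction.

If $\Sigma^{\rm c}$ is irreducible, put $i$ in front of the order that induction gives for it. Then $L_{hi}=\Sigma_{hi}/\Sigma_{ii}\ne0$. If $\Sigma^{\rm m}$ is irreducible, insert $i$ just before $h$ in the order for $\Sigma^{\rm m}$. Then $L_{hi}=-K_{hi}/K_{hh}\ne0$. In both cases, (2) shows that the other entries $L_{hj}$ are those of the smaller matrix. This proves the claim.

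In this order,
$$\Phi_{\sigma,\lambda}(\Sigma)_{ih}=\sum_j\lambda_j\omega_jL_{ij}L_{hj}$$
is a linear form in $\lambda$ with a nonzero coefficient at $j=i$. For generic $\lambda$, row $h$ therefore has no zero. Now apply this conclusion to the irreducible matrix $\Sigma^{-1}$ in place of $\Sigma$. We obtain a move of $\Sigma$ after which row $h$ of the precision matrix has no zero, as required. □

**Lemma 10 (Forgetting in two moves).** *For any $\Sigma$, we have $\Sigma\leadsto_2\Sigma'$ in each of the following cases:*

- *(a) $\Sigma'$ is a collider with hub $h$ whose coefficients are those of the regression of $x_h$ on the other variables under $\Sigma$;*
- *(b) $\Sigma'$ is a fork with hub $g$ and coefficients $\Sigma_{gj}/\Sigma_{gg}$.*

*Proof.* We first show that $\Gamma\leadsto_2D$ for every positive-definite $m\times m$ matrix $\Gamma$ and every positive diagonal $D$. Let $L$ be the factor of $\Gamma$ in the order $1,\dots,m$, and put $T=\operatorname{diag}(t,t^2,\dots,t^m)$. The first move produces $\Gamma_t=LT^2L^\top$. As $t\to\infty$, we have $T^{-1}LT\to I$, and hence $T^{-1}\Gamma_tT^{-1}\to I$.

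The factor $\widetilde U_t$ of $T^{-1}\Gamma_tT^{-1}$ in the reverse order is upper triangular and tends to $I$. The corresponding factor of $\Gamma_t$ is $U_t=T\widetilde U_tT^{-1}$. Its entries above the diagonal are $t^{i-j}(\widetilde U_t)_{ij}$ with $i<j$, so $U_t\to I$ as well. The second move produces $U_tDU_t^\top$, which tends to $D$.

For (a), put $h$ last in both orders. The moves then act on the marginal covariance of the other variables, keep the regression of $x_h$, and set its innovation variance freely. For (b), put $g$ first in both orders. The moves then act on the covariance given $x_g$, keep the slopes on $x_g$, and set $\operatorname{Var}(x_g)$ freely. □

**Lemma 11 (Choosing a row).** *Let $g\ne h$, let $b_j\ne0$ for all $j\ne h$, and let $y\in\mathbb R^d$ satisfy*
$$y_h>\sum_{j\ne h}|b_jy_j|,\qquad b_gy_g>0 .$$
*Some collider with hub $h$ and coefficients $b$ admits a move after which row $g$ is a nonzero multiple of $y$.*

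*Proof.* Replace $x_j$ by $b_jx_j$ and $y_j$ by $b_jy_j$ for $j\ne h$. We may then assume that all $b_j=1$ and $y_g>0$. Number the variables other than $h$ as $1,\dots,m$, with $g=m$. For $0\le j\le m$, put
$$r_j=x_h-x_1-\dots-x_j,\qquad \rho_j=y_h-y_1-\dots-y_j>0 .$$
Since $y_j<\rho_{j-1}$ and $y_m>0$, we can choose $\theta_j\in(0,1)$ with
$$y_j-\theta_j\rho_{j-1}<0\quad(j<m),\qquad y_m-\theta_m\rho_{m-1}>0. \tag{7}$$

Give the collider the innovation variances $\theta_j\prod_{i<j}(1-\theta_i)$ at $j$ and $\prod_{i\le m}(1-\theta_i)$ at $h$. Then $r_{j-1}=x_j+\dots+x_m+\varepsilon_h$ has variance $\prod_{i<j}(1-\theta_i)$, and $(x_j,r_{j-1})$ is uncorrelated with $x_1,\dots,x_{j-1}$. In the order $(h,1,\dots,m)$, the collider therefore has the equations
$$x_h=e_h,\qquad x_j=\theta_jr_{j-1}+e_j .$$
For the factor $L$ in this order, the vector $L^{-1}y$ has entries $y_h$ and $y_j-\theta_j\rho_{j-1}$.

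Let $c^\top$ be row $g$ of $L$, so that $x_g=c^\top e$. The recursion $r_j=(1-\theta_j)r_{j-1}-e_j$ shows that $c_h>0$, that $c_j<0$ for $1\le j<m$, and that $c_m=1$. By (7), $L^{-1}y$ has the same signs as $c$. So the numbers $\omega_j=(L^{-1}y)_j/c_j$ are all positive. The move to these variances gives a matrix whose column $g$ is $L\Omega c=y$. Undoing the rescaling turns this column into a nonzero multiple of the original $y$. □

**Proof of Theorem 2(i)–(ii).**

*Necessity.* If $\Sigma$ is block diagonal for a partition, uniqueness of the factorization makes $L$ block diagonal in every order. Every move of $\Sigma$ is then block diagonal too. Moves are invertible, so they preserve the blocks. In a two-variable block with $i$ before $j$, we have $\Sigma_{ij}=L_{ji}\omega_i$, and a move preserves its sign.

*One block, $d\ge3$.* Let $\Sigma$ and $\Sigma'$ be irreducible, and take $\sigma_1,\dots,\sigma_k$ and $\epsilon$ from Lemma 8. Let $g$ and $g'$ be the last variables of $\sigma_1$ and $\sigma_k$. They are distinct. Let $h$ be a third variable.

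Apply Lemma 9 to both regimes, and let $b$ and $b'$ be the resulting regression coefficients of $x_h$. Put $y_h=1$ and $y_j=\pm\delta$ for $j\ne h$, with signs such that $b_gy_g>0$ and $b'_{g'}y_{g'}>0$. For small $\delta$, this one vector satisfies the conditions of Lemma 11 for both $(b,g)$ and $(b',g')$.

Let $F$ be the matrix $\Sigma_y^*$ of (6) with $y_g^2$ subtracted from entry $(g,g)$. It is a fork with hub $g$ and coefficients $y_j/y_g$. Lemmas 9, 10(a), 11 and 10(b), in that order, use $1+2+1+2$ moves and give
$$\Sigma\leadsto_6F .$$
Since $g$ is last in $\sigma_1$, adding $y_g^2$ back is a move in order $\sigma_1$.

Let $U$ be an open neighborhood of $\Sigma^*_y$ from Lemma 6, with $W$ the set of fully dependent regimes. By continuity, seven moves, the last in order $\sigma_1$, lead from $\Sigma$ into $U$. In the same way, seven moves, the last in order $\sigma_k$, lead from $\Sigma'$ into $U$. Lemma 6 joins the two arrival points using $\sigma_1,\dots,\sigma_k$. At each junction, two consecutive moves have the same order and merge. The chain has $7+k+7-2=\lceil d/2\rceil+13$ steps.

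*Faithful steps.* Suppose that $\Sigma$ is fully dependent, and fix the orders of its seven moves. Arrival in $U$ is an open condition on their parameters $\lambda$. Each conditional covariance of each intermediate regime is rational in $\lambda$ and nonzero at $\lambda=\mathbf 1$. A generic small perturbation makes all of them nonzero. Do the same for $\Sigma'$, and then join the arrival points within $W$. Every regime in the chain is fully dependent, so every step is faithful to a complete DAG.

*One block, $d\le2$.* One step suffices for $d=1$. For $d=2$, a common positive factor can be absorbed into any move, so we may assume that $\Sigma_{12}=\Sigma'_{12}=c$. Changing one diagonal entry within the positive-definite cone is a move. Since
$$(\Sigma_{11}\Sigma'_{22})(\Sigma'_{11}\Sigma_{22})>c^4,$$
at least one of the two ways of changing the diagonal entries in turn passes through a positive-definite matrix. Two steps suffice, and they are faithful because $c\ne0$.

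*Several blocks.* Run the chains of the blocks simultaneously, concatenating their orders and padding the shorter chains with identity moves. □

### A.4 Proof of Corollary 3 (testing each switch)

Given their initial lags, two adjacent runs have a law in $\mathscr H_0$. This proves the first claim.

For the second, choose irreducible $\widetilde\Sigma$ and $\widetilde\Sigma'$ whose Gaussian laws have Kullback–Leibler divergence at most $\delta$ from those of $\Sigma$ and $\Sigma'$, in both directions. Join them by Theorem 2(ii), padding to the full length, and then restore the original endpoints. The scale change that began at $\widetilde\Sigma$ is a member of $\mathscr H_0$ that loses at most $\delta$ per row at the first switch. The last switch is treated in the same way. □

### A.5 Proof of Theorem 4 (faithful chains)

Let $H$ be the undirected part of the essential graph. Call an order *perfect* if orienting $H$ along it creates no v-structure in $H$. We use three known facts.

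1. The graph $H$ is chordal. The DAGs in the class are exactly those obtained by keeping the directed edges and orienting $H$ along a perfect order (Meek, 1995; Andersson et al., 1997).
2. Every clique of a chordal graph is an initial segment of a perfect order. Maximum cardinality search produces one when it visits that clique first (Tarjan & Yannakakis, 1984).
3. Specify the diagonal entries of a matrix and its entries on the edges of $H$. If a positive-definite completion exists, exactly one such completion has an inverse that vanishes at the unspecified positions (Grone et al., 1984).

Let $\mathcal S$ be the space of symmetric matrices supported on the diagonal and the edges of $H$, and put $\mathcal M=\{\Gamma\succ0:\Gamma^{-1}\in\mathcal S\}$. This is the Gaussian model of every perfect orientation of $H$. For a DAG in the class, write the equations of a component as
$$x_\tau=B_\tau^\top x_\tau+P_\tau x_{\mathrm{pa}(\tau)}+\varepsilon_\tau .$$
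They are equivalent to (4) together with
$$P_\tau=(I-B_\tau^\top)R_\tau,\qquad \eta_\tau=B_\tau^\top\eta_\tau+\varepsilon_\tau .$$
The regimes that follow this DAG thus correspond to pairs $(R,\Gamma)$ with $\Gamma=\operatorname{Cov}(\eta)\in\mathcal M$. Changing the innovation variances keeps $R$ and moves $\Gamma$ in a perfect order. By fact 1, every move of $\Gamma$ in a perfect order arises in this way from a DAG in the class.

**Necessity.** In a faithful step, both regimes are faithful to the common DAG. This gives (a), and (b) follows from the preceding paragraph. Suppose that a lone edge is oriented $i\to j$ in that DAG. Any other parent of $j$ in its component would be adjacent to $i$ and complete a triangle. Hence $\eta_j=B_{ij}\eta_i+\varepsilon_j$, and $\Gamma_{ij}=B_{ij}\Gamma_{ii}$ keeps its sign.

**Sufficiency.** Fix the common $R$, and let $\Gamma,\Gamma'\in\mathcal M$ represent the two regimes. Let $\mathcal M^\circ$ consist of the matrices in $\mathcal M$ that have the given signs on the lone edges and are irreducible on every maximal clique of size at least three. Faithfulness makes $\Gamma_{ij}=\operatorname{Cov}(x_i,x_j\mid x_{\mathrm{pa}(\tau)})$ nonzero on every edge of $H$, so both endpoints lie in $\mathcal M^\circ$.

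By fact 3, taking the diagonal and edge entries is a continuous bijection from $\mathcal M$ onto the projection of the positive-definite cone. That projection is open and convex, and the map is a homeomorphism by invariance of domain. In these coordinates, the sign conditions define open half-spaces. The irreducibility conditions remove finitely many subspaces of codimension at least two. So $\mathcal M^\circ$ is open in $\mathcal M$ and connected.

A point of $\mathcal M^\circ$ is irreducible on every maximal clique, whatever its size. By Lemma 7, applied to each maximal clique, the matrices $Q_S$ over cliques $S$ span $\mathcal S$. By fact 2, so do the spaces $V_\sigma$ over perfect orders. Lemma 6 and connectedness now give a chain from $\Gamma$ to $\Gamma'$ that uses only perfect orders.

It remains to make the steps faithful. Within $\mathcal M$, faithfulness of the regime means that finitely many rational functions do not vanish. Along the chain from $\Gamma$, these functions are rational in the parameters $\lambda$ and nonzero at $\lambda=\mathbf 1$. A generic small perturbation therefore gives a faithful chain that ends arbitrarily near $\Gamma'$. Lemma 6 at $\Gamma'$, with $W$ the open set of faithful points, completes it. □

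### A.6 Proof of Theorem 5 (how many regimes must be compared)

Part (ii) was proved in Section 5.

**Part (i).** There are finitely many orders, so a family without one mechanism contains a finite minimal subfamily $\Sigma_1,\dots,\Sigma_n$ without one. We show that $n\ge4$ implies $d\ge2n$.

*Step 1: logarithms.* Any three of these regimes fit a common order. By (5), the matrices $\Sigma_r\Sigma_1^{-1}$ and $\Sigma_s\Sigma_1^{-1}$ are then diagonalized by one matrix and have positive eigenvalues. Their principal logarithms $X_r=\log(\Sigma_r\Sigma_1^{-1})$ therefore satisfy
$$X_1=0,\qquad X_rX_s=X_sX_r,\qquad X_r-X_s=\log(\Sigma_r\Sigma_s^{-1}).$$
Each of $X_r-X_s$ and $\Sigma_r\Sigma_s^{-1}$ is a polynomial in the other. By Proposition 1, a subfamily fits $\sigma$ exactly when all its differences $X_r-X_s$ are $\sigma$-triangular.

*Step 2: a shortest cycle.* For variables $i,j$, put
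$$\xi(i,j)=\big((X_1)_{ji},\dots,(X_n)_{ji}\big)\in\mathbb R^n .$$
Draw an edge $i\to j$ when $i\neq j$ and $\xi(i,j)\ne0$. The first coordinate of $\xi$ is zero, so the vector of an edge is never constant. Since the whole family fits no order, this graph has a directed cycle. Let $v_1\to\dots\to v_\ell\to v_1$ be a shortest one. It has no chords.

For each $r$, the family without regime $r$ fits some order, and some edge of the cycle points backward in that order. The vector of that edge is constant outside coordinate $r$. Vectors obtained in this way for different $r$ are not parallel, because a vector constant outside $r$ and also outside $s\neq r$ is constant. The edges of the cycle thus carry at least $n$ directions.

Call a vertex of the cycle a *corner* if its incoming and outgoing vectors are not parallel. There are at least $n$ corners, and in particular $\ell\ge n\ge4$.

*Step 3: every corner has a twin.* Let $u\to v\to w$ be the two edges at a corner $v$. Write $(a\wedge b)_{rs}=a_rb_s-a_sb_r$. The $(w,u)$ entries of the equations $X_rX_s=X_sX_r$ say that
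$$\sum_z\xi(z,w)\wedge\xi(u,z)=0 .$$
The terms $z=u$ and $z=w$ vanish, since $u\to w$ would be a chord. The term $z=v$ does not vanish. So some other vertex $z$ has edges $u\to z\to w$. It lies off the cycle, again because there are no chords. Call it a *twin* of $v$.

*Step 4: the twins are distinct.* Suppose that $z$ is a twin of both $v_a$ and $v_{a+e}$, where indices are modulo $\ell$ and $1\le e\le\ell/2$. Follow $v_{a-1}\to z\to v_{a+e+1}$, and return to $v_{a-1}$ along the remaining $\ell-e-2\ge0$ edges of the cycle. This is a directed cycle of length $\ell-e<\ell$, a contradiction.

There are thus at least $n$ vertices off the cycle, and $d\ge\ell+n\ge2n$.

**Part (iii).** Let $\Sigma_0$ be the fully dependent regime. For each $r$, write $\Sigma_r=\Phi_{\sigma,\lambda}(\Sigma_0)$, with $\sigma$ and $\lambda$ depending on $r$. Cut $\sigma$ into maximal consecutive groups $T_1,\dots,T_m$ on which $\lambda$ is constant, and let $\mathcal C_r$ consist of the sets $S_a=T_1\cup\dots\cup T_a$. By (3), with $Q_{S_0}=0$,
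$$\Sigma_r^{-1}=\sum_{a=1}^m\frac{Q_{S_a}-Q_{S_{a-1}}}{\lambda(T_a)} .$$
Hence $\Sigma_r=\Phi_{\sigma',\lambda}(\Sigma_0)$ for every order $\sigma'$ that has all sets of $\mathcal C_r$ as initial segments.

The pair fits no other order. Given $i\in T_a$ and $j\in T_{a+1}$, choose such a $\sigma'$ with $j$ immediately after $i$, and let $L$ be its factor. By (2), (5) and full dependence,
$$(\Sigma_r\Sigma_0^{-1})_{ji}=(\lambda_i-\lambda_j)L_{ji}\ne0 .$$
By Proposition 1, every order that the pair fits puts $T_a$ before $T_{a+1}$.

If $\{\Sigma_0,\Sigma_r,\Sigma_s\}$ has one mechanism, the sets in $\mathcal C_r\cup\mathcal C_s$ are therefore initial segments of one order, and so are nested. When this holds for all $r$ and $s$, the collection $\bigcup_r\mathcal C_r$ is totally ordered by inclusion. Some order has all these sets as initial segments, and the whole family fits it. □

## B Related Work in More Detail

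**One mechanism under changing noise.** Rigobon (2003) and Rothenhäusler et al. (2015) identify a fixed, possibly cyclic, linear mechanism from changes of covariance; the latter use joint diagonalization. Gamella et al. (2022) work in our model without lags and characterize the equivalent explanations of a family that has one mechanism. Montagna & Locatello (2026) obtain identification for nonlinear mechanisms from two auxiliary environments, under invertibility, faithfulness and variability conditions. The environment counts in this literature concern the uniqueness of a mechanism assumed to exist. Theorem 5 concerns its existence, and there the required number grows with $d$.

**Criteria for existence.** SEAM's covariance certificate treats two regimes by minimizing over orders and sign patterns, and its isolated anchor is a sufficient condition for a positive gap (Anonymous, 2026, Lemma 20 and Theorem 1(iii)). The closest precedent for Proposition 1 is Theorem 1 of Li (2026), where the responses to single-target changes are feasible exactly when their support graph is acyclic. Jahn & Janzing (2026) study the compatibility of causal statements across pairs of variables, whereas we study compatibility across regimes.

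**Helly-type results.** Polyanskii (2016) shows that a finite family of operators in dimension $d$ has a common eigenvector if every $\lfloor3d/2\rfloor$ of them do, and that this number is sharp. Theorem 5 is a statement of the same kind for simultaneous triangularization of covariance ratios by a permutation.

**Borrowed ideas.** The passage from spanning directions to global reachability is the standard argument of geometric control (Chow, 1939). Lemma 7 is an infinitesimal form of the fact that principal minors determine a symmetric matrix up to signs of the variables (see Rising et al., 2015). The zigzags of Lemma 8 are Walecki's (Alspach, 2008), and the arcs they cover form a circular split system (Bandelt & Dress, 1992). The alternative between marginalizing and conditioning in Lemma 9 is modeled on Tutte's (1966) theorem that deleting or contracting any given element of a connected matroid preserves connectivity in at least one of the two cases.
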